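\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Sharp pointwise iteration-complexity of the proximal\\ generalized ADMM at relaxation factor two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized ADMM with proximal terms has an $\cO(1/k)$ ergodic rate for every relaxation factor $\alpha\in(0,2]$, but the pointwise bound of Adona, Gon\c calves and Melo blows up as $\alpha\to2$. We determine how far that bound can be improved. Suppose that the kernel of each proximal matrix lies in the kernel of the corresponding constraint matrix; otherwise the method can cycle at $\alpha=2$. For linearly constrained monotone inclusions, to which their proof applies, the pointwise residual at $\alpha=2$ is $\cO(k^{-1/4})$. For each $k$, a two-dimensional linear complementarity problem attains this order. More precisely, we give an explicit bound, uniform over $\alpha\in[1,2]$, which is the worst case up to a factor $1+\cO(k^{-1/2})$ on two copies of any such matrices. For convex programs, in contrast, the residual is $\cO(k^{-1/2})$ uniformly over $\alpha\in[1,2]$. Thus convexity and monotonicity lead to different complexity exponents at $\alpha=2$.
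\end{abstract}

\section{Introduction}

We study the linearly constrained monotone inclusion
\begin{equation}\label{mip}
0\in F_1(x)-A^*\gamma,\qquad 0\in F_2(y)-B^*\gamma,\qquad Ax+By-b=0,
\end{equation}
where $F_1$ and $F_2$ are maximal monotone operators on $\R^n$ and $\R^p$, $A\in\R^{m\times n}$, $B\in\R^{m\times p}$ and $b\in\R^m$. When $(F_1,F_2)=(\partial f,\partial g)$, this is the Lagrangian system of the convex program
\begin{equation}\label{cvx}
\min\{f(x)+g(y):Ax+By=b\}.
\end{equation}
The general form also covers variational inequalities and complementarity problems, for which the alternating direction method of multipliers (ADMM) has long been used; see \cite{BC,Gabay,HLHY}. We consider the generalized ADMM (G-ADMM) of Eckstein and Bertsekas \cite{EB} with a penalty parameter $\beta>0$, a relaxation factor $\alpha$, and positive semidefinite proximal matrices $H_1$ and $H_2$.

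Adona, Gon\c calves and Melo \cite{AGM} analyzed this method for \eqref{cvx} by means of a hybrid proximal extragradient framework. They measure the quality of the iterate $z_k=(x_k,y_k,\gamma_k)$ by a seminorm $\|z_k-z_{k-1}\|_M$, which controls the residual of \eqref{mip}. Their bounds involve the squared distance $d_0$, in this seminorm, from $z_0$ to the solution set. Their ergodic bound holds for all $\alpha\in(0,2]$. Their pointwise bound on the squared residual behaves like $d_0/((2-\alpha)k)$ near $\alpha=2$ and gives no information at the endpoint. Its proof uses only the monotonicity of $\partial f$ and $\partial g$, so it applies to \eqref{mip} as well.

Without proximal terms, the case $\alpha=2$ is the Peaceman--Rachford method, which need not converge \cite{LM}. Our goal is to find out what happens when proximal terms are present. Assume that \eqref{mip} is solvable, $(A,B)\neq(0,0)$, $\ker H_1\subset\ker A$ and $\ker H_2\subset\ker B$. The kernel conditions hold, for instance, when $H_1$ and $H_2$ are positive definite. With $^\dagger$ denoting the pseudoinverse, put
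\begin{equation}\label{lambda}
\lambda:=\|AH_1^\dagger A^*+BH_2^\dagger B^*\|.
\end{equation}
We prove that, uniformly over $\alpha\in[1,2]$,
\begin{equation}\label{intro:main}
\|z_k-z_{k-1}\|_M^2\le\bigl(1+\cO(k^{-1/2})\bigr)\,d_0\,
\max_{\theta\ge0}\ \theta\exp\left[-k\left(\frac{2-\alpha}{\alpha}\,\theta+\frac{\theta^2}{2\beta\lambda}\right)\right].
\end{equation}
At $\alpha=2$ the maximum equals $\sqrt{\beta\lambda/(ek)}$, so the residual is $\cO(k^{-1/4})$. We then construct examples, whose operators depend on $k$, showing that \eqref{intro:main} cannot be improved. Its order is attained whenever $A$ or $B$ has rank at least two. Its leading constant is attained when each of $A,B,H_1,H_2$ is replaced by the direct sum of two copies of itself, which does not change $\lambda$. The hypotheses are also needed. If a kernel condition fails, the method can cycle at $\alpha=2$. If $\alpha>2$ and $A$ or $B$ has rank at least two, it can diverge on \eqref{mip} whatever the proximal matrices are.

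For the convex program \eqref{cvx}, under the assumptions of \eqref{intro:main}, we obtain the stronger bound $12(1+\beta\lambda)d_0/(k-2)$ on the squared residual. Hence the pointwise rate of \cite{AGM} does extend to $\alpha=2$ under the kernel conditions, but no argument that uses only monotonicity can show this. At the endpoint, a residual $\varepsilon$ costs $\cO(\varepsilon^{-2})$ iterations for \eqref{cvx} and can cost order $\varepsilon^{-4}$ iterations for \eqref{mip}.

Pointwise rates for $\alpha<2$ have been studied in many works, including \cite{DY,FHLY,HY}. We borrow from \cite{HY} the device of applying a Fej\'er inequality to successive differences. Gu and Yang \cite{GY} found the exact worst case of the proximal point method, whose squared residual is asymptotically $d_0/(ek)$. Their extremal example is a planar rotation, and ours follow that idea. For the Peaceman--Rachford method, Monteiro and Sim \cite{MS} give complexity bounds under strong monotonicity. Chen et al.\ \cite{CSYZZ1} prove convergence of the ergodic sequence at relaxation factor two for a proximal variant in which all three variables are relaxed. In \cite{CSYZZ2} they show that ergodic averages of the ADMM can have KKT residual of order $k^{-1/2}$. When $B=0$, the linearized G-ADMM is a Chambolle--Pock method with extrapolation parameter $1/\alpha$. Upadhyaya \cite{U} proves that this method converges on convex problems for parameters in $(0,1/2]$ under a stepsize restriction. We are not aware of an earlier $k^{-1/4}$ bound, upper or lower, for the G-ADMM. Our lower bounds concern the method itself, and anchored modifications are faster \cite{SYZZ}.

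\medskip
\noindent{\bf Organization of the paper.}
Section~\ref{sec:prelim} fixes the notation and states a bound for an abstract class of sequences, which is proved in Appendix~\ref{app}. Section~\ref{sec:upper} places the G-ADMM in this class and derives the upper bounds. Section~\ref{sec:lower} contains the lower bounds and counterexamples.

\section{Preliminary results}\label{sec:prelim}

We first collect some definitions and then describe the structure responsible for \eqref{intro:main}.

\subsection{Notation and basic definitions}

For a symmetric matrix $Q$ we write $\|z\|_Q^2=\inner{Qz}{z}$. For a sequence of scalars or vectors, $\Delta s_j=s_j-s_{j-1}$ and $\Delta^2s_j=\Delta s_j-\Delta s_{j-1}$. We identify $\C^n$ with $\R^n\times\R^n$, so that $\inner{\cdot}{\cdot}$ is the real part of the Hermitian product. Recall that every monotone operator has a maximal monotone extension.

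A monotone operator $F$ is \emph{$\sigma$-angle-bounded}, where $\sigma\ge0$, if
\begin{equation}\label{angle}
\inner{t_1-t_2}{s_2-s_3}\le\sigma\inner{t_1-t_3}{s_1-s_3}\qquad\text{whenever } t_l\in F(s_l),\ l=1,2,3;
\end{equation}
see \cite{BB}. The subdifferential of a proper closed convex function satisfies \eqref{angle} with $\sigma=1$, as one sees by adding three subgradient inequalities around a cycle.

Given $\tau\ge0$, $\kappa>0$ and $k\ge1$, define
\begin{equation}\label{Psi}
\Psi_k:=\max_{\theta\ge0}\ \theta\exp\bigl[-k(\tau\theta+\theta^2/\kappa)\bigr].
\end{equation}
The maximizer $\theta_k$ is the positive root of
\begin{equation}\label{theta}
\tau\theta_k+2\theta_k^2/\kappa=1/k.
\end{equation}
Therefore $\theta_k/e\le\Psi_k\le\theta_k$, and $\theta_k$ lies between $\min\{1/(\tau k),\sqrt{\kappa/(2k)}\}$ and half of this number. If $\tau=0$, then $\Psi_k=\sqrt{\kappa/(2ek)}$.

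\subsection{A framework with partial dissipation}

Let $\tau\ge0$, $\kappa>0$ and $d\ge0$. Consider vectors $\{u_j\}_{j\ge1}$ and $\{v_j\}_{j\ge0}$ in two Euclidean spaces, and put $w_j=(u_j,v_j)$. We call $\{w_j\}$ \emph{$(\tau,\kappa,d)$-dissipative} if $\|w_1\|^2\le d$ and there is a linear map $K$ with $\|K\|^2\le\kappa$ such that
\begin{align}
\Delta v_j&=Ku_j &&(j\ge1),\label{D1}\\
\|w_j\|^2+\|\Delta u_j\|^2+\tau\|\Delta v_j\|^2&\le\|w_{j-1}\|^2 &&(j\ge2),\label{D2}\\
\|\Delta w_j\|^2+\|\Delta^2u_j\|^2+\tau\|\Delta^2v_j\|^2&\le\|\Delta w_{j-1}\|^2 &&(j\ge3).\label{D3}
\end{align}
In particular, $\|w_j\|$ and $\|\Delta w_j\|$ are nonincreasing. When $\tau=0$, inequality \eqref{D2} does not control the first differences of $v_j$ directly. By \eqref{D1}, it does control the second differences, and this is the source of the exponent $1/4$.

\begin{theorem}[Pointwise bounds for dissipative sequences]\label{th:frame}
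Let $\{w_j\}$ be $(\tau,\kappa,d)$-dissipative.
\begin{itemize}
\item[(a)] For every $k\ge2$, we have $\sum_{j=2}^k\|\Delta w_j\|^2\le(5+\sqrt{\kappa k})\,d$.
\item[(b)] If $\tau\le1$, then $\|\Delta w_k\|^2\le(1+C/\sqrt k)\,\Psi_k\,d$ for every $k\ge3$, where $C$ depends only on $\kappa$.
\end{itemize}
\end{theorem}

\section{The generalized ADMM and its pointwise rates}\label{sec:upper}

This section states the method, shows that it generates dissipative sequences, and proves the upper bounds. We refer to the following assumptions:
\begin{itemize}
\item[\bf A1)] the inclusion \eqref{mip} has a solution;
\item[\bf A2)] $(A,B)\ne(0,0)$, $\ker H_1\subset\ker A$ and $\ker H_2\subset\ker B$.
\end{itemize}

\subsection{The generalized ADMM}

\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf Generalized ADMM for \eqref{mip}}\\[1mm]
(0) Choose $z_0=(x_0,y_0,\gamma_0)$, scalars $\alpha,\beta>0$, and symmetric positive semidefinite matrices $H_1,H_2$.\\[1mm]
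(1) For $j=1,2,\dots$, find first $(x_j,\tilde\gamma_j)$ and then $(y_j,\gamma_j)$ such that
\begin{align}
A^*\tilde\gamma_j-H_1\Delta x_j&\in F_1(x_j), & \tilde\gamma_j&=\gamma_{j-1}-\beta(Ax_j+By_{j-1}-b),\label{stepx}\\
B^*\gamma_j-H_2\Delta y_j&\in F_2(y_j), & \gamma_j&=\gamma_{j-1}-\beta[\alpha(Ax_j+By_{j-1}-b)+B\Delta y_j],\label{stepy}
\end{align}
and set $z_j=(x_j,y_j,\gamma_j)$.
\end{minipage}}

\medskip
For $(F_1,F_2)=(\partial f,\partial g)$, these are the optimality conditions of the subproblems in \cite{AGM}. Any sequence satisfying them is called a \emph{G-ADMM sequence}. It exists and is uniquely determined by $z_0$ if $H_1+\beta A^*A$ and $H_2+\beta B^*B$ are positive definite.

The symmetric matrix $M$ of \cite{AGM} is given by
\begin{equation}\label{M}
\|(x,y,\gamma)\|_M^2=\|x\|_{H_1}^2+\|y\|_{H_2}^2+\frac1{\alpha\beta}\|\gamma+\beta By\|^2-2\inner{By}{\gamma},
\end{equation}
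and is positive semidefinite for $\alpha\in(0,2]$. For such $\alpha$, we let $d_0$ be the infimum of $\|z_0-z^*\|_M^2$ over the solutions $z^*$ of \eqref{mip}. As in \cite[Lemma 3.1]{AGM}, relations \eqref{stepx}--\eqref{stepy} can be rearranged into
\[
-M\Delta z_k\in\bigl(F_1(x_k)-A^*\tilde\gamma_k\bigr)\times\bigl(F_2(y_k)-B^*\tilde\gamma_k\bigr)\times\{Ax_k+By_k-b\},
\]
which is why $\|\Delta z_k\|_M$ serves as the pointwise residual. For $\alpha=2$ it takes the form
\[
\|\Delta z_k\|_M^2=\|\Delta x_k\|_{H_1}^2+\|\Delta y_k\|_{H_2}^2+2\beta\|Ax_k+By_k-b\|^2.
\]

Under {\bf A2}, the matrix $K_0=[\,A(H_1^\dagger)^{1/2}\ \ B(H_2^\dagger)^{1/2}\,]$ satisfies $Ax+By=K_0(H_1^{1/2}x,H_2^{1/2}y)$ and $\|K_0\|^2=\lambda>0$, with $\lambda$ as in \eqref{lambda}. Hence
\begin{equation}\label{lambda2}
\|Ax+By\|^2\le\lambda\bigl(\|x\|_{H_1}^2+\|y\|_{H_2}^2\bigr)\qquad\text{for all }x,y,
\end{equation}
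with equality for some pair for which both sides are positive. From now on, $\Psi_k$ and $\theta_k$ refer to the parameters
\[
\tau:=\frac{2-\alpha}{\alpha},\qquad \kappa:=2\beta\lambda.
\]

\subsection{The generalized ADMM as an instance of the framework}

Call a sequence $\{z_j\}_{j\ge0}$ \emph{homogeneous} if it satisfies the equation in \eqref{stepy} with $b=0$. For such a sequence, define $\tilde\gamma_j$ by the equation in \eqref{stepx} with $b=0$, and put
\begin{equation}\label{defs}
\begin{gathered}
r_j=Ax_j+By_{j-1},\qquad u_j=(H_1^{1/2}x_j,H_2^{1/2}y_{j-1}),\qquad v_j=\frac{\gamma_j+\beta By_j}{\sqrt{\alpha\beta}},\qquad w_j=(u_j,v_j),\\
a_j=\inner{A^*\tilde\gamma_j-H_1\Delta x_j}{x_j},\qquad a_j'=\inner{B^*\gamma_j-H_2\Delta y_j}{y_j}.
\end{gathered}
\end{equation}
Homogeneity is equivalent to $\Delta v_j=-\sqrt{\alpha\beta}\,r_j$ for all $j\ge1$. We call a homogeneous sequence \emph{admissible} if $a_j\ge0$ and $a_j'\ge0$ for all $j\ge1$. By the monotonicity of $F_1$ and $F_2$, the difference of two G-ADMM sequences for the same problem is admissible.

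\begin{lemma}\label{lem:id}
For every $\alpha>0$, every homogeneous sequence and every $j\ge1$,
\begin{align}
\|z_{j-1}\|_M^2-\|w_j\|^2&=\|\Delta x_j\|_{H_1}^2+\tau\|\Delta v_j\|^2+2a_j,\label{id1}\\
\|w_j\|^2-\|z_j\|_M^2&=\|\Delta y_j\|_{H_2}^2+2a_j'.\label{id2}
\end{align}
Consequently, for $j\ge2$,
\begin{equation}\label{id3}
\|w_{j-1}\|^2-\|w_j\|^2=\|\Delta u_j\|^2+\tau\|\Delta v_j\|^2+2(a_j+a_{j-1}').
\end{equation}
\end{lemma}

\begin{proof}
Since $\Delta v_j=-\sqrt{\alpha\beta}\,r_j$ and $\gamma_{j-1}=\tilde\gamma_j+\beta r_j$, we have
\begin{align*}
\|v_{j-1}\|^2-\|v_j\|^2-2\inner{By_{j-1}}{\gamma_{j-1}}
&=2\inner{\gamma_{j-1}}{Ax_j}+2\beta\inner{By_{j-1}}{r_j}-\alpha\beta\|r_j\|^2\\
&=2\inner{\tilde\gamma_j}{Ax_j}+(2-\alpha)\beta\|r_j\|^2.
\end{align*}
The last term equals $\tau\|\Delta v_j\|^2$. Moreover, the definitions of $a_j$ and $a'_j$ give
\begin{align*}
2\inner{\tilde\gamma_j}{Ax_j}&=2a_j+\|x_j\|_{H_1}^2-\|x_{j-1}\|_{H_1}^2+\|\Delta x_j\|_{H_1}^2,\\
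2\inner{\gamma_j}{By_j}&=2a'_j+\|y_j\|_{H_2}^2-\|y_{j-1}\|_{H_2}^2+\|\Delta y_j\|_{H_2}^2.
\end{align*}
Together with \eqref{M}, these relations yield \eqref{id1} and \eqref{id2}. Adding \eqref{id1} at $j$ to \eqref{id2} at $j-1$ gives \eqref{id3}.
\end{proof}

\begin{lemma}\label{lem:inst}
Let $\alpha\in(0,2]$ and assume {\bf A1} and {\bf A2}. Let $\{z_j\}$ be a G-ADMM sequence, let $z^*$ solve \eqref{mip}, and put $d=\|z_0-z^*\|_M^2$. Form the quantities \eqref{defs} from $\{z_j-z^*\}$. Then $\{w_j\}$ is $(\tau,\kappa,d)$-dissipative,
\begin{equation}\label{budget}
\sum_{j\ge2}\bigl[\|\Delta u_j\|^2+2(a_j+a'_{j-1})\bigr]\le d,
\end{equation}
and
\begin{equation}\label{interlace}
\|\Delta z_j\|_M\le\|\Delta w_j\|\le\|\Delta z_{j-1}\|_M\qquad(j\ge2).
\end{equation}
\end{lemma}

\begin{proof}
The constant sequence $z^*$ and the shifted sequence $\{z_{j+1}\}$ are G-ADMM sequences. Hence $\{z_j-z^*\}_{j\ge0}$ and $\{\Delta z_{j+1}\}_{j\ge0}$ are admissible. Applied to the first, Lemma~\ref{lem:id} gives $\|w_1\|^2\le d$, \eqref{D2} and \eqref{budget}. Applied to the second, it gives \eqref{D3} and \eqref{interlace}. Finally, \eqref{D1} holds with $K=-\sqrt{\alpha\beta}\,K_0$, and $\|K\|^2=\alpha\beta\lambda\le\kappa$.
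\end{proof}

By \eqref{interlace}, the last residual is the smallest one. Our lower bounds therefore also apply to the best iterate, which is the one considered in \cite[Theorem 3.4]{AGM}. Lemma~\ref{lem:id} also shows that, for $\alpha\le2$, two G-ADMM sequences with the same initial point remain at $M$-distance zero. The residuals thus do not depend on which subproblem solutions are chosen.

\subsection{Iteration-complexity bounds for the generalized ADMM}

We treat monotone operators first and convex programs afterwards.

\begin{theorem}[Pointwise rate for monotone operators]\label{th:upper}
Assume {\bf A1} and {\bf A2}, and let $\{z_j\}$ be a G-ADMM sequence.
\begin{itemize}
\item[(a)] If $\alpha\in(0,2]$, then $\|\Delta z_k\|_M^2\le(5+\sqrt{2\beta\lambda k})\,d_0/(k-1)$ for every $k\ge2$.
\item[(b)] There is a constant $C$, depending only on $\beta\lambda$, such that for all $\alpha\in[1,2]$ and $k\ge3$,
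\[
\|\Delta z_k\|_M^2\le\Bigl(1+\frac C{\sqrt k}\Bigr)\Psi_k\,d_0 .
\]
For $\alpha=2$, we have $\Psi_k=\sqrt{\beta\lambda/(ek)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:inst} with Theorem~\ref{th:frame}, using in (a) that $\|\Delta w_j\|$ is nonincreasing. Then take the infimum over $z^*$.
\end{proof}

Thus, at $\alpha=2$, the criterion $\|\Delta z_k\|_M\le\varepsilon\sqrt{d_0}$ is met within $(1+o(1))\,\beta\lambda/(e\varepsilon^4)$ iterations as $\varepsilon\to0$. If $H_1$ and $H_2$ are positive definite, the iterates themselves converge. Indeed, $M$ is then positive definite, $\|z_k-z^*\|_M$ is nonincreasing for each solution $z^*$, and $\Delta z_k\to0$. Every cluster point solves \eqref{mip}, because the graphs of $F_1$ and $F_2$ are closed, and is therefore the limit.

The next result shows that the three-point inequality \eqref{angle} is enough to recover the usual exponent.

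\begin{theorem}[Pointwise rate for convex programs]\label{th:convex}
Assume {\bf A1} and {\bf A2}, let $\alpha\in[1,2]$, and suppose that $F_1$ and $F_2$ are $\sigma$-angle-bounded. Then every G-ADMM sequence satisfies
\[
\|\Delta z_k\|_M^2\le\frac{[\sigma+11(1+\beta\lambda)]\,d_0}{k-2}\qquad(k\ge3).
\]
In particular, $\|\Delta z_k\|_M^2\le12(1+\beta\lambda)d_0/(k-2)$ if $(F_1,F_2)=(\partial f,\partial g)$ with $f$ and $g$ proper, closed and convex.
\end{theorem}

\begin{proof}
We use the notation of Lemma~\ref{lem:inst}. After translating the graphs of $F_1$ and $F_2$, we may assume that $z^*=0$ and $b=0$. Fix $j\ge3$. Apply \eqref{angle} to $F_1$ at the points $0,x_{j-1},x_j$ and to $F_2$ at the points $0,y_{j-2},y_{j-1}$. Use the value $0$ at the origin and the values given by \eqref{stepx}--\eqref{stepy} at the other points. Since $\tilde\gamma_{j-1}=\gamma_{j-2}-\beta r_{j-1}$, the sum of the two inequalities is
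\[
\inner{\gamma_{j-2}}{\Delta r_j}-\beta\inner{r_{j-1}}{A\Delta x_j}-\inner{\Delta u_{j-1}}{\Delta u_j}\le\sigma(a_j+a'_{j-1}).
\]
Let $\chi_j=\inner{\gamma_{j-1}}{r_j}$. Then $\inner{\gamma_{j-2}}{\Delta r_j}=\Delta\chi_j+\beta\inner{\alpha r_{j-1}+B\Delta y_{j-1}}{r_j}$ by \eqref{stepy}. Substituting $r_{j-1}=r_j-\Delta r_j$, we obtain
\begin{equation}\label{cv1}
\beta Q_j\le\sigma(a_j+a'_{j-1})+\inner{\Delta u_{j-1}}{\Delta u_j}-\Delta\chi_j,
\end{equation}
where
\[
Q_j=\alpha\|r_j\|^2-\alpha\inner{\Delta r_j}{r_j}+\inner{B\Delta y_{j-1}-A\Delta x_j}{r_j}+\inner{\Delta r_j}{A\Delta x_j}.
\]
By \eqref{lambda2}, each of $\Delta r_j$, $B\Delta y_{j-1}-A\Delta x_j$ and $A\Delta x_j$ has norm at most $\sqrt\lambda\,\|\Delta u_j\|$. Young's inequality and the bound $(\alpha+1)^2/(2\alpha)\le9/4$ then give
\[
\beta Q_j\ge\frac{\alpha\beta}2\|r_j\|^2-\frac{13}4\beta\lambda\|\Delta u_j\|^2=\frac12\|\Delta v_j\|^2-\frac{13}4\beta\lambda\|\Delta u_j\|^2.
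\]
Also, $\chi_j=-\inner{v_{j-1}}{\Delta v_j}-\beta\inner{By_{j-1}}{r_j}$, so that $|\chi_j|\le(2+\beta\lambda)d$ for $j\ge2$. Summing \eqref{cv1} and using \eqref{budget}, we find
\[
\frac12\sum_{j=3}^k\|\Delta v_j\|^2\le\Bigl(\frac{13}4\beta\lambda+\frac\sigma2+1+4+2\beta\lambda\Bigr)d.
\]
One more use of \eqref{budget} yields $\sum_{j=3}^k\|\Delta w_j\|^2\le[\sigma+11(1+\beta\lambda)]d$. The result follows from \eqref{interlace} by taking the infimum over $z^*$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We begin with a small example that exhibits the exponent $1/4$. We then match Theorem~\ref{th:upper}(b) for general matrices, and finally examine its hypotheses. Throughout this section, $b=0$.

\subsection{A two-dimensional example}

\begin{proposition}\label{pr:example}
Let $n=p=m=2$, $A=-B=H_1=H_2=I$, $\beta=1$ and $\alpha=2$, and let $F_2$ be the normal cone operator of $\R^2_+$. For every $k\ge1$, there are an affine operator $F_1$ with skew-symmetric linear part and an initial point such that {\bf A1} holds and
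\[
\|Ax_j+By_j\|^2\ge\frac{d_0}{5\sqrt k}>0\qquad(1\le j\le k).
\]
\end{proposition}

\begin{proof}
Identify $\R^2$ with $\C$, and put $\theta=k^{-1/2}$ and $\varphi=\theta^2/(2+\theta)$. Choose $\nu\in\C$ with $|\nu-1|^2=\theta$ and $\re(\nu-1)=(\varphi-\theta)/2$, so that $|\nu|^2=1+\varphi$. The number $(\nu+1)/(\nu-1)+\nu-1$ has real part $\varphi/\theta+(\varphi-\theta)/2=0$; denote it by $\ii\omega$. Define
\[
h=\frac{2(1+\ii)}{\sqrt\theta},\qquad F_1(x)=\ii\omega x+h,\qquad x_j=\nu^{-j},\qquad y_j=0,\qquad \gamma_j=h+\frac{2\nu^{-j}}{\nu-1}.
\]
Then $\Delta\gamma_j=-2x_j$ and $\gamma_{j-1}-x_j-\Delta x_j=F_1(x_j)$. Since $|\gamma_j-h|\le2/\sqrt\theta$, both coordinates of $\gamma_j$ are nonnegative, and hence $B^*\gamma_j\in F_2(0)$. So $\{z_j\}$ is the G-ADMM sequence started at $z_0$. The point $(0,0,h)$ solves \eqref{mip} and $z_0$ does not, which gives $0<d_0\le1+2/\theta\le3\sqrt k$. Finally, $|x_j|^2\ge e^{-k\varphi}\ge e^{-1/2}$ for $j\le k$, and $3\sqrt e<5$.
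\end{proof}

In this example, \eqref{mip} is the complementarity system of a linear program with one variable and one inequality constraint besides nonnegativity. The slow quantity is the constraint violation itself, so the exponent does not come from the choice of seminorm.

\subsection{Sharpness of the pointwise bound}

Fix $A,B,H_1,H_2,\beta$ and $\alpha\in[1,2]$. Let $W_k$ be the least constant such that $\|\Delta z_k\|_M^2\le W_kd_0$ for all maximal monotone $F_1,F_2$ satisfying {\bf A1} and all G-ADMM sequences. Let $W_k^{(2)}$ be the corresponding constant for the matrices $A\oplus A$, $B\oplus B$, $H_1\oplus H_1$ and $H_2\oplus H_2$. These are the original matrices acting on complex vectors, and they have the same $\lambda$. Under {\bf A2}, Theorem~\ref{th:upper}(b) bounds both constants by $(1+C/\sqrt k)\Psi_k$ for $k\ge3$.

Our examples are built from complex geometric sequences. Let $\alpha\ge1$, $\kappa'>0$ and $0<\theta\le\min\{1/2,\kappa'\}$, and put $\varphi=\tau\theta+\theta^2/\kappa'$. Since $-1<\tau\le1$, we have $|\varphi-\theta|\le2\theta$. We can thus choose $\nu\in\C$ with $|\nu-1|^2=\theta$ and $\re(\nu-1)=(\varphi-\theta)/2$. It satisfies
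\begin{equation}\label{nu}
|\nu|^2=1+\varphi,\qquad |\re(\nu-1)|\le\theta,\qquad |\im\nu|\ge\sqrt{\theta/2}.
\end{equation}
Given $(X,Y)\in\C^n\times\C^p$ with $r:=AX+BY\ne0$, define for all integers $j$
\begin{equation}\label{geo}
x_j=\nu^{-j}X,\qquad y_j=\nu^{-j-1}Y,\qquad \gamma_j=\frac{\alpha\beta}{\nu-1}\,\nu^{-j}r-\beta By_j.
\end{equation}
This sequence is homogeneous. Put $P=A^*\tilde\gamma_0-H_1\Delta x_0$ and $P'=B^*\gamma_{-1}-H_2\Delta y_{-1}$. The left-hand sides of the inclusions in \eqref{stepx} and \eqref{stepy} are then $\nu^{-j}P$ and $\nu^{-j-1}P'$. Hence the sequence is admissible if and only if $a:=\inner PX$ and $a':=\inner{P'}Y$ are nonnegative. In that case, if $\alpha\le2$, identity \eqref{id1} gives $\|z_0\|_M\ge\|v_1\|>0$, and
\begin{equation}\label{ratio}
\|\Delta z_k\|_M^2=\theta(1+\varphi)^{-k}\|z_0\|_M^2\ge\theta e^{-k\varphi}\|z_0\|_M^2.
\end{equation}

\begin{lemma}\label{lem:geo}
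If $2\beta\|r\|^2\ge\kappa'(\|X\|_{H_1}^2+\|Y\|_{H_2}^2)$, then $a+a'\ge0$.
\end{lemma}

\begin{proof}
The sequence is defined for all integers, so \eqref{id3} holds at $j=0$. We have $w_{-1}=\nu w_0$, $\|u_0\|^2=\|X\|_{H_1}^2+\|Y\|_{H_2}^2$ and $\|v_0\|^2=\alpha\beta\|r\|^2/\theta$. Therefore
\[
2(a+a')=(\varphi-\tau\theta)\|v_0\|^2-(\theta-\varphi)\|u_0\|^2
\ge\theta\Bigl[\frac{\alpha\beta}{\kappa'}\|r\|^2-(1-\tau)\|u_0\|^2\Bigr]
\ge\theta\Bigl[\frac\alpha2-1+\tau\Bigr]\|u_0\|^2.
\]
The last bracket equals $(2-\alpha)^2/(2\alpha)\ge0$.
\end{proof}

The next lemma turns such sequences into real examples without doubling the dimension.

\begin{lemma}\label{lem:real}
Suppose that $\max\{\rank A,\rank B\}\ge2$. There is $\kappa'>0$, depending only on $A,B,H_1,H_2,\beta$, with the following property. For all $\alpha\ge1$ and $0<\theta\le\min\{1/2,\kappa'\}$, there are an admissible sequence \eqref{geo} with $X=0$ or $Y=0$, and maximal monotone operators $F_1,F_2$ on $\R^n,\R^p$, such that $0$ solves \eqref{mip} and both $\{\re z_j\}$ and $\{\im z_j\}$ are G-ADMM sequences.
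\end{lemma}

\begin{proof}
Suppose that $\rank A\ge2$. Choose a two-dimensional subspace $L\subset\R^n$ on which $A$ is injective, and $\kappa'>0$ such that $2\beta\|Ax\|^2\ge\kappa'\|x\|_{H_1}^2$ on $L$. The same inequality holds on $L+\ii L$. Take $Y=0$. Then $P$ depends complex-linearly on $X$, so $X^{\mathsf T}P$, formed without conjugation, is a quadratic form in $X$. Every quadratic form on a two-dimensional complex space has a nonzero root. Let $X\in L+\ii L$ be one.

We have $r\neq0$ and $a'=0$, so Lemma~\ref{lem:geo} gives $a\ge0$. For every $c\in\C$,
\[
\inner{\re(cP)}{\re(cX)}=\tfrac12|c|^2a+\tfrac12\re(c^2X^{\mathsf T}P)=\tfrac12|c|^2a\ge0.
\]
Hence the real subspace $\{(\re(cX),\re(cP)):c\in\C\}$ is the graph of a monotone operator. Let $F_1$ be a maximal monotone extension of it, and let $F_2$ be the normal cone operator of $\{0\}$. Taking $c=\nu^{-j}$, $c=-\ii\nu^{-j}$ and $c=0$ proves the assertions. If $\rank B\ge2$, take $X=0$ and argue in the same way with $Y$ and $P'$.
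\end{proof}

\begin{theorem}[Matching lower bounds]\label{th:lower}
Assume {\bf A2}. There are constants $C_1,c_1>0$, depending only on $A,B,H_1,H_2,\beta$, such that for all $\alpha\in[1,2]$ and $k\ge1$:
\begin{itemize}
\item[(a)] $W_k^{(2)}\ge(1-C_1/\sqrt k)\,\Psi_k$;
\item[(b)] $W_k\ge c_1\Psi_k$, provided that $\max\{\rank A,\rank B\}\ge2$.
\end{itemize}
In particular, $W_k^{(2)}/\Psi_k\to1$ uniformly over $\alpha\in[1,2]$, and $\sqrt k\,W_k^{(2)}\to\sqrt{\beta\lambda/e}$ for $\alpha=2$.
\end{theorem}

\begin{proof}
(a) Choose real vectors $\xi,\eta$ with $\|\xi\|_{H_1}^2+\|\eta\|_{H_2}^2=1$ and $\|A\xi+B\eta\|^2=\lambda$. We claim that there is $C_0\ge0$, independent of $\alpha$, such that for all sufficiently small $\theta$ there is an admissible sequence \eqref{geo} with $\kappa'=\kappa/(1+C_0\theta)$.

Suppose first that $\inner{A\xi}{B\eta}=0$. Then equality holds in \eqref{lambda2} for both $(\xi,0)$ and $(0,\eta)$, and at least one of these pairs has $r\ne0$. Take it as $(X,Y)$, and let $C_0=0$. One of $a,a'$ vanishes, and the other is nonnegative by Lemma~\ref{lem:geo}.

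Suppose now that $\inner{A\xi}{B\eta}\ne0$. Take $X=(1+\ii t)\xi$ and $Y=\eta$, with $t\in\R$ to be chosen. Writing $\zeta=\nu/(\nu-1)$, we have $\gamma_{-1}=\alpha\beta\zeta r-\beta B\eta$, and hence
\[
a'=\alpha\beta\bigl[\inner{A\xi+B\eta}{B\eta}\re\zeta-t\inner{A\xi}{B\eta}\im\zeta\bigr]-\beta\|B\eta\|^2+\|\eta\|_{H_2}^2\re(\nu-1).
\]
Since $\zeta=1+(\bar\nu-1)/\theta$, it follows from \eqref{nu} that $0\le\re\zeta\le2$ and $|\im\zeta|\ge(2\theta)^{-1/2}$. Thus $a'=0$ for some $t$ with $t^2\le C_0\theta$, where $C_0$ does not depend on $\theta$, $\kappa'$ or $\alpha\in[1,2]$. For this $t$, we have $\|r\|^2=\lambda+t^2\|A\xi\|^2\ge\lambda$ and $\|X\|_{H_1}^2+\|Y\|_{H_2}^2\le1+C_0\theta$. Lemma~\ref{lem:geo} with $\kappa'=\kappa/(1+C_0\theta)$ gives $a\ge0$, and the claim follows.

Because $a,a'\ge0$, the subspaces $\C\cdot(X,P)$ and $\C\cdot(Y,P')$ are graphs of monotone operators on $\C^n$ and $\C^p$. Let $F_1$ and $F_2$ be maximal monotone extensions. Then \eqref{geo} is a G-ADMM sequence for the doubled matrices and $0$ is a solution, so $d_0\le\|z_0\|_M^2$. Since $\theta_k\le\sqrt{\kappa/(2k)}$, we may take $\theta=\theta_k$ once $k$ exceeds a threshold independent of $\alpha$. By \eqref{ratio},
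\[
W_k^{(2)}\ge\Psi_k\exp(-C_0k\theta_k^3/\kappa)\ge\Psi_k(1-C_0\theta_k/2).
\]
This proves (a) for large $k$. Enlarging $C_1$ covers the remaining values.

(b) Take $\kappa'$ from Lemma~\ref{lem:real}. Fix $\epsilon\in(0,1]$ with $\epsilon^2\le\kappa'/\kappa$ and $\epsilon\sqrt{\kappa/2}\le\min\{1/2,\kappa'\}$, and apply that lemma with $\theta=\epsilon\theta_k$. Then $k\varphi\le1$ by \eqref{theta}. Adding the inequalities that define $W_k$ for the real and imaginary parts of the sequence gives $\|\Delta z_k\|_M^2\le W_k\|z_0\|_M^2$. Hence \eqref{ratio} yields $W_k\ge\epsilon\theta_k/e\ge(\epsilon/e)\Psi_k$.
\end{proof}

For the doubled matrices, the iteration count $(1+o(1))\beta\lambda/(e\varepsilon^4)$ stated after Theorem~\ref{th:upper} is therefore exact. For a single copy, part (b) determines the order of $W_k$, but we do not determine its leading constant. In both cases, the transition from $1/((2-\alpha)k)$ to $k^{-1/2}$ occurs when $2-\alpha$ is of order $k^{-1/2}$.

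\subsection{Necessity of the hypotheses}

\begin{proposition}\label{pr:nec}
Let $\beta>0$, and let $H_1$ and $H_2$ be symmetric positive semidefinite.
\begin{itemize}
\item[(a)] Suppose that $\alpha=2$ and that $\ker H_1\not\subset\ker A$ or $\ker H_2\not\subset\ker B$. Then there are finite convex functions $f,g$ for which {\bf A1} holds and some G-ADMM sequence has period two and a constant positive residual.
\item[(b)] Suppose that $\alpha>2$ and $\max\{\rank A,\rank B\}\ge2$. Then there are maximal monotone operators satisfying {\bf A1} and a G-ADMM sequence whose averages $k^{-1}\sum_{j=1}^k(Ax_j+By_j)$ are unbounded.
\end{itemize}
\end{proposition}

\begin{proof}
(a) If $H_1\xi=0$ and $A\xi\ne0$, take $f=0$, $g=\beta\|B^*A\xi\|\,\|\cdot\|$ and $z_j=(-1)^j(\xi,0,-\beta A\xi)$, for which $\tilde\gamma_j=0$. If $H_2\eta=0$ and $B\eta\ne0$, take $f=\beta\|A^*B\eta\|\,\|\cdot\|$, $g=0$ and $z_j=(-1)^j(0,\eta,0)$, for which $\tilde\gamma_j=(-1)^j\beta B\eta$. In both cases \eqref{stepx}--\eqref{stepy} hold, $0$ is a solution, and $\|\Delta z_j\|_M=2\|z_0\|_M>0$.

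(b) Here $\tau<0$. Apply Lemma~\ref{lem:real} with $\theta<\min\{1/2,|\tau|\kappa'\}$, so that $\varphi<0$ and $|\nu|<1$. As $X=0$ or $Y=0$, the vector $Ax_j+By_j$ equals $\nu^{-j}$ times a fixed nonzero vector. Its averages are unbounded, and hence so are those of its real part or those of its imaginary part.
\end{proof}

\appendix
\section{Appendix (Proof of Theorem~\ref{th:frame})}\label{app}

If $d=0$, then every $w_j$ vanishes. We may therefore assume, by scaling, that $d=1$. Put $E_j=\|w_j\|^2\le1$ and $D_j=\|\Delta w_j\|^2$. Part (a) is a discrete form of the classical Landau--Kolmogorov interpolation argument. For part (b), we correct $E_j$ and $D_j$ by small cross terms, a device familiar from hypocoercivity \cite{V}.

\begin{lemma}\label{lem:tangent}
Let $\tau\le1$ and $\theta>0$. Put $c=(1-\tau)/(\kappa+2\theta)$ and $\ell=\tau+2c\theta$, and define for $j\ge2$
\[
R_j=D_j/\theta,\qquad S_j=2c\theta\inner{\Delta v_j}{v_j},\qquad U_j=2c\inner{\Delta^2v_j}{\Delta v_j}+2\ell\inner{\Delta w_j}{w_j}.
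\]
Then, for every $j\ge3$,
\begin{align}
\Delta E_j&\le c\theta^2E_{j-1}-\ell\theta R_j+\Delta S_j,\label{tA}\\
\Delta R_j&\le c\theta^2R_{j-1}+\ell\theta(E_{j-1}-2R_j)+\Delta U_j.\label{tB}
\end{align}
\end{lemma}

\begin{proof}
For any vector sequence $\{s_j\}$, expanding $\|\Delta^2s_j+\theta s_{j-1}\|^2\ge0$ gives
\begin{equation}\label{square}
\|\Delta^2s_j\|^2\ge2\theta\|\Delta s_j\|^2-\theta^2\|s_{j-1}\|^2-2\theta\bigl[\inner{\Delta s_j}{s_j}-\inner{\Delta s_{j-1}}{s_{j-1}}\bigr],
\end{equation}
since the bracket equals $\|\Delta s_j\|^2+\inner{\Delta^2s_j}{s_{j-1}}$. By \eqref{D2}, the definition of $c$, and \eqref{D1},
\[
-\Delta E_j\ge\tau D_j+c(\kappa+2\theta)\|\Delta u_j\|^2\ge\tau D_j+2c\theta\|\Delta u_j\|^2+c\|\Delta^2v_j\|^2.
\]
Applying \eqref{square} to $\{v_j\}$ and using $\|v_{j-1}\|^2\le E_{j-1}$, we obtain \eqref{tA}. The same argument for the differenced sequences, based on \eqref{D3}, gives
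\[
\Delta D_j\le c\theta^2D_{j-1}-\ell\|\Delta^2w_j\|^2+2c\theta\bigl[\inner{\Delta^2v_j}{\Delta v_j}-\inner{\Delta^2v_{j-1}}{\Delta v_{j-1}}\bigr].
\]
Now apply \eqref{square} to $\{w_j\}$ and divide by $\theta$ to obtain \eqref{tB}.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:frame}(a):}
By \eqref{D2}, we have $\sum_{j\ge2}\|\Delta u_j\|^2\le1$, and then $\sum_{j\ge2}\|\Delta^2v_j\|^2\le\kappa$ by \eqref{D1}. Since $\|v_j\|\le1$ for $j\ge1$, summation by parts and the Cauchy--Schwarz inequality yield
\[
\sum_{j=2}^k\|\Delta v_j\|^2=\inner{\Delta v_k}{v_k}-\inner{\Delta v_2}{v_1}-\sum_{j=3}^k\inner{\Delta^2v_j}{v_{j-1}}\le4+\sqrt{\kappa k}.
\]
Adding the bound on $\sum_j\|\Delta u_j\|^2$ completes the proof.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{th:frame}(b):}
All implied constants depend only on $\kappa$. Put $N=k-2\ge1$, $\theta=\theta_N$ and $\mu=N\theta^2/\kappa$. By \eqref{Psi} and \eqref{theta},
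\[
\theta=\cO(N^{-1/2}),\qquad 0<\mu\le1/2,\qquad \Psi_N=\theta e^{\mu-1}.
\]

We first estimate the quantities in Lemma~\ref{lem:tangent}. Since $\tau\le1$, inequality \eqref{D2} gives $\tau\sum_{j\ge2}D_j\le1$. Together with part (a) and \eqref{theta}, this implies
\begin{equation}\label{sumR}
\sum_{j=2}^kR_j=N\Bigl(\tau+\frac{2\theta}\kappa\Bigr)\sum_{j=2}^kD_j=\cO(N).
\end{equation}
As $D_j$ is nonincreasing, we also have $D_j=\cO(j^{-1/2})$ and $\tau\sqrt{D_j}\le\sqrt{\tau D_j}\le(j-1)^{-1/2}$. Moreover, $0\le c\le1/\kappa$ and $\|\Delta^2v_j\|^2\le\kappa D_j$. Hence, for $2\le j\le k$,
\begin{equation}\label{SU}
|S_j|\le4c\theta=\cO(N^{-1/2}),\qquad |U_j|\le2c\sqrt\kappa\,D_j+2\ell\sqrt{D_j}=\cO(j^{-1/2}).
\end{equation}

Next, let $\delta=\theta^2(1/\kappa-c)$. It follows from \eqref{theta} that
\[
\delta=\frac{\theta}{N(\kappa+2\theta)}=\cO(N^{-3/2}),\qquad c\theta^2=\frac\mu N-\delta,\qquad \ell\theta=\frac1N-2\delta.
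\]
Thus \eqref{tA} and \eqref{tB} imply
\begin{equation}\label{tAB}
\begin{aligned}
\Delta E_j&\le(\mu E_{j-1}-R_j)/N+4\delta R_j+\Delta S_j,\\
\Delta R_j&\le(\mu R_{j-1}+E_{j-1}-2R_j)/N+4\delta R_j+\Delta U_j.
\end{aligned}
\end{equation}
We interpolate between the two sequences by setting
\[
V_j=(1-t_j)E_j+t_jR_j,\qquad t_j=\frac{j-2}N,
\]
so that $V_2=E_2\le1$ and $V_k=R_k$. Fix $3\le j\le k$ and write $t=t_{j-1}$. By \eqref{tAB},
\begin{align*}
\Delta V_j&=(1-t)\Delta E_j+t\Delta R_j+(R_j-E_j)/N\\
&\le(\mu V_{j-1}-tR_j+tE_{j-1}-E_j)/N+4\delta R_j+(1-t)\Delta S_j+t\Delta U_j.
\end{align*}
Since $-tR_j+tE_{j-1}-E_j=-V_j+(R_j-E_j)/N-t\Delta E_j$ and $\Delta E_j\le0$, we arrive at
\begin{equation}\label{rec}
\Bigl(1+\frac1N\Bigr)V_j\le\Bigl(1+\frac\mu N\Bigr)V_{j-1}+(1-t_{j-1})\Delta S_j+t_{j-1}\Delta U_j+\epsilon_j,
\end{equation}
where $\epsilon_j=(4\delta+N^{-2})R_j-\Delta E_j/N\ge0$. By \eqref{sumR}, $\sum_{j=3}^k\epsilon_j=\cO(N^{-1/2})$.

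Let $\rho=(N+\mu)/(N+1)$. Iterating \eqref{rec} gives
\[
R_k\le\rho^N+\frac N{N+1}\sum_{j=3}^k\rho^{k-j}\bigl[(1-t_{j-1})\Delta S_j+t_{j-1}\Delta U_j+\epsilon_j\bigr].
\]
The weights $\rho^{k-j}(1-t_{j-1})$ and $\rho^{k-j}t_{j-1}$ lie in $[0,1]$ and change by at most $2/N$ from one index to the next. The second weight vanishes at $j=3$. By summation by parts and \eqref{SU}, the terms involving $\Delta S_j$ and $\Delta U_j$ contribute at most
\[
|S_2|+|S_k|+|U_k|+\frac2N\sum_{j=3}^{k-1}\bigl(|S_j|+|U_j|\bigr)=\cO(N^{-1/2}).
\]
Furthermore, $\rho^N\le\exp[-(1-\mu)N/(N+1)]\le e^{\mu-1}e^{1/N}$. As $e^{\mu-1}\ge1/e$, we conclude that
\[
D_k=\theta R_k\le\bigl(1+\cO(N^{-1/2})\bigr)\Psi_N.
\]
Finally, evaluating the function in \eqref{Psi} at $\theta_N$ shows that $\Psi_k\ge e^{-2/N}\Psi_N$. Since $N\ge k/3$, the result follows.\hfill$\square$

\end{document}
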